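# Superactivation of the Zero-Rate Stein Exponent by Entanglement and Noisy Nonlocal Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether free nonlocal resources can raise the Stein exponent of distributed detection when the sensor may use a discrete memoryless channel (DMC) only a sublinear number of times. The $n$ observations are classical and i.i.d. on finite alphabets, and the alternative has full support. We prove that unlimited entanglement never raises the exponent. Neither does an unlimited supply of any non-signaling box whose probabilities are all positive, however close it is to a perfect Popescu–Rohrlich (PR) box. The two resources together can nevertheless attain the centralized exponent. This happens when the DMC is partially-connected, the number of channel uses grows faster than $\log n$, and the box is, for example, a noisy PR box with success probability above $(3+\sqrt6)/6$. For such noisy boxes and a fixed positive type-I error threshold, the entanglement needed is of order $\log n$ ebits. Over a fully-connected DMC, no combination of the resources improves on the local test. The converse for entanglement also covers any fixed number of terminals that interactively exchange $o(n)$ qubits.

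## I. Introduction

A sensor observes $U^n$ and a decision center observes $V^n$. The pairs are i.i.d. with law $P_{UV}$ under hypothesis $\mathcal H=0$ and with law $Q_{UV}>0$ under $\mathcal H=1$. After hearing from the sensor, the decision center guesses $\mathcal H$. The Stein exponent is the best exponential decay of the type-II error probability when the type-I error probability must stay below a threshold. Three values of this exponent will recur:

$$
\theta_{\rm loc}=D(P_V\|Q_V),\qquad 
\theta_{\rm marg}=\min_{\pi_U=P_U,\ \pi_V=P_V}D(\pi_{UV}\|Q_{UV}),\qquad 
\theta_{\rm cen}=D(P_{UV}\|Q_{UV}).
$$

They correspond to ignoring the sensor, testing the two marginals separately, and having all the data in one place.

The study of this problem at positive rates began with Ahlswede and Csiszár [1]. For a noiseless link of zero rate, Han [2] and Han and Kobayashi [3] analyzed one-bit schemes, and Shalaby and Papamarcou [4] proved that $o(n)$ bits cannot beat $\theta_{\rm marg}$. Bounhar, Sarkiss and Wigger [5] replaced the link by a DMC and found a dichotomy. The exponent is $\theta_{\rm marg}$ if some output rules out some input, and $\theta_{\rm loc}$ otherwise. Multi-sensor and covert versions appear in [6], [7], and zero-rate testing of quantum data in [8].

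In the setting of [5], the exponent depends on $P_{UV}$ only through its marginals. In particular, it is zero for testing against independence. It is natural to ask whether this limitation is inherent in sublinear communication, or whether it reflects the use of classical terminals.

Communication complexity suggests the second possibility. Quantum protocols can need exponentially less communication than classical ones [9]. PR boxes [10], which are hypothetical non-signaling devices stronger than quantum mechanics allows, reduce every Boolean function to one bit of communication [11]. This collapse survives, with bounded error, when the boxes are somewhat noisy [12].

In this work we obtain the following exponents. A box is *fully-connected* if all its probabilities are positive, and *collapsing* if it has the property proved in [12]. The last row assumes that the number of channel uses grows faster than $\log n$.

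| Free resource | Fully-connected DMC | Partially-connected DMC |
|---|---|---|
| None [5] | $\theta_{\rm loc}$ | $\theta_{\rm marg}$ |
| Entanglement | $\theta_{\rm loc}$ | $\theta_{\rm marg}$ |
| A fully-connected box | $\theta_{\rm loc}$ | $\theta_{\rm marg}$ |
| Entanglement and a collapsing box | $\theta_{\rm loc}$ | $\theta_{\rm cen}$ |

The second row shows that the dichotomy of [5] holds for all quantum terminals. The third shows that the collapse in [12] does not extend to error exponents. Since a box can be both fully-connected and collapsing, the fourth is a *superactivation*: two resources that each give no gain together give the largest possible gain.

Our converses show that a joint event with non-negligible probability under one source law keeps a polynomially related probability under any positive law with the same marginals. Without assistance, this follows from reverse hypercontractivity [13], whose entropic form appears in [14] and whose use in converses is developed in [15]. We prove one version for operator-valued events in arbitrary dimension, and another for boxes that the terminals query adaptively and in different orders. The latter is a reverse counterpart of the monotonicity results of Beigi and Gohari [16].

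Our coding scheme uses the boxes to build one vector at each terminal. The vectors are almost exactly orthogonal when the data are atypical. Each coordinate is unreliable, but later coordinates correct the error left by earlier ones, in the spirit of Schalkwijk and Kailath [17]. A quantum measurement then tests orthogonality with $O(\log n)$ qubits. That last step is familiar from quantum fingerprinting [18] and nondeterministic quantum communication [19]. Perfect PR boxes were combined with entanglement, for a different task, in [20].

*Notation:* Logarithms are natural unless a base is shown. We abbreviate $P_{UV}$ and $Q_{UV}$ by $P$ and $Q$, and probability mass function by pmf. Inequalities between pmfs are entrywise, and those between operators refer to the positive semidefinite order.

## II. Assisted Detection with a Sublinear Number of Channel Uses

### A. Problem Setup

All alphabets are finite, and $Q(u,v)>0$ for all $(u,v)$. The sensor uses a DMC $\Gamma$ a total of $k=k(n)$ times, where $k\to\infty$ and $k/n\to0$. As in [5], the DMC is *partially-connected* if there are symbols $x_0,x_1,y^*$ with

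$$
\Gamma(y^*|x_0)>0=\Gamma(y^*|x_1). \tag{1}
$$

Otherwise it is *fully-connected*. In that case, after unreachable outputs are deleted, all its transition probabilities are positive.

A *box* is a conditional pmf $W(a,b|s,t)$ whose $a$-marginal does not depend on $t$ and whose $b$-marginal does not depend on $s$. The sensor enters $s$ and reads $a$, and the decision center enters $t$ and reads $b$. The box is *fully-connected* if all its entries are positive. The PR box with success probability $p\in[1/2,1]$ has binary alphabets and

$$
W_p(a,b|s,t)=\begin{cases}p/2,& a\oplus b=st,\\ (1-p)/2,&\text{otherwise.}\end{cases}
$$

It is fully-connected whenever $p<1$.

The terminals may share a random string, a quantum state $\psi$, and $N$ copies of a fixed box $W$. These are independent of the observations and of $\mathcal H$. Their sizes are finite but may grow arbitrarily fast with $n$.

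Given its input and the random string, each terminal follows a finite decision tree. At each node it either queries a box that it has not yet used, or measures its share of $\psi$. We may assume that every path queries every box. A pair of paths $(\sigma,\tau)$ has probability

$$
\langle\psi|A_\sigma\otimes B_\tau|\psi\rangle\prod_{i=1}^N W(a_i,b_i|s_i,t_i), \tag{2}
$$

where $A_\sigma$ and $B_\tau$ are the POVM elements of the sequences of measurement outcomes along the paths. Summing one tree from its leaves upward shows that (2) is a pmf, and that the law of each path does not depend on the other terminal's input.

The sensor has input $u^n$ and output $x^k$. The decision center has input $(v^n,y^k)$ and output $\hat{\mathcal H}$. If $\mathsf p$ denotes the resulting conditional pmf of the two outputs, the probability of deciding $\hat{\mathcal H}=0$ is

$$
\phi(u^n,v^n)=\sum_{x^k,y^k}\Gamma^{\otimes k}(y^k|x^k)\,\mathsf p(x^k,0\,|\,u^n,v^n,y^k). \tag{3}
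$$

The error probabilities are $\alpha_n=1-\mathbb E_{P^{\otimes n}}[\phi]$ and $\beta_n=\mathbb E_{Q^{\otimes n}}[\phi]$.

**Definition 1.** For $\epsilon\in[0,1)$, an exponent $\theta\ge0$ is *$\epsilon$-achievable* if some sequence of schemes satisfies $\limsup\alpha_n\le\epsilon$ and $\liminf-\frac1n\log\beta_n\ge\theta$. The supremum of these exponents is denoted $\theta^\star_{\rm ent}(\epsilon)$ when there are no boxes, $\theta^\star_{\rm box}(\epsilon)$ when there is no quantum state, and $\theta^\star_{\rm both}(\epsilon)$ when both are available. Shared and local randomness are always allowed.

**Definition 2.** A box is *collapsing* if there is $\eta\in(0,1]$ with the following property. For every function $f(u,v)\in\{\pm1\}$ on any finite input sets, the terminals can use copies of the box and shared randomness, without communication, to output signs $a,b$ with

$$
\Pr[ab=f(u,v)]\ge(1+\eta)/2\qquad\text{for all }(u,v). \tag{4}
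$$

Brassard et al. [12] proved that $W_p$ is collapsing for every $p>(3+\sqrt6)/6\approx0.908$. Van Dam [11] proved that $W_1$ is collapsing with $\eta=1$.

### B. Results

The first theorem shows that neither resource alone changes the exponents found in [5].

**Theorem 1.** Fix $\epsilon\in[0,1)$.

1. If the DMC is partially-connected and $W$ is fully-connected, then
$$\theta^\star_{\rm ent}(\epsilon)=\theta^\star_{\rm box}(\epsilon)=\theta_{\rm marg}.$$
2. If the DMC is fully-connected, then for every box $W$,
$$\theta^\star_{\rm ent}(\epsilon)=\theta^\star_{\rm box}(\epsilon)=\theta^\star_{\rm both}(\epsilon)=\theta_{\rm loc}.$$

*Proof:* By [5, Theorem 1], these exponents are achievable without assistance. The converses are proved in Appendix C, using the next lemma. ∎

Call $\varphi(u^n,v^n)$ a *silent kernel* if it is the probability that both terminals output "yes" when they run on inputs $u^n$ and $v^n$ without communicating. Write $F(\pi)=\mathbb E_{\pi^{\otimes n}}[\varphi]$.

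**Lemma 1 (Comparison of source laws).** Let $\tilde P$ have the same marginals as $P$ and be positive on the product of their supports. Let $W$ be fully-connected. There is $K\ge1$, depending only on $P,\tilde P,W$, such that

$$
F(\tilde P)\ge\big(F(P)/K\big)^K \tag{5}
$$

for every $n$ and every silent kernel that uses only entanglement or only copies of $W$.

*Proof:* See Appendix A for entanglement and Appendix B for boxes. ∎

When both resources are available, no inequality of this form need hold.

**Theorem 2 (Superactivation).** Let the DMC be partially-connected, let $W$ be collapsing, and let $k(n)/\log n\to\infty$. Then, for every $\epsilon\in[0,1)$,

$$\theta^\star_{\rm both}(\epsilon)=\theta_{\rm cen}.$$

The scheme rests on the following lemma, which uses no entanglement and is proved in Appendix D.

**Lemma 2 (Prescribed inner products).** Let $W$ be collapsing with constant $\eta$. Let $z(u,v)\in[0,\eta/4]$ be any function on finite input sets, and let $m\ge1$ be an integer. Without communication, the terminals can output unit vectors $\xi,\zeta\in\mathbb R^{m^2+2}$ such that, for all inputs,

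$$
\Pr\big[\,|\langle\xi,\zeta\rangle-z(u,v)|>\eta\,2^{-m-2}\big]\le\delta_m\triangleq21\,\eta^{-2}\,m\,e^{-\eta^2m/4}. \tag{6}
$$

*Proof of Theorem 2:* The function $\phi$ is a randomized test on $(U^n,V^n)$, so the strong converse to Stein's lemma gives the upper bound.

For achievability, let $\mathcal T_n$ be the set of pairs $(u^n,v^n)$ whose joint type is within $n^{-1/3}$ of $P$ in every entry. Put

$$m=n^2,\qquad d=m^2+2,\qquad J=\big\lfloor\sqrt{k/\log n}\big\rfloor.$$

The terminals first apply Lemma 2 with $z=\eta/4$ on $\mathcal T_n$ and $z=0$ elsewhere.

*Sensor:* Prepare $J$ copies of the state $|\xi\rangle\in\mathbb C^d$ and teleport them [21]. This produces a message that is uniform on $d^{2J}$ values and independent of everything generated before. Send it with a channel code whose decoder either outputs the correct message or declares an erasure.

*Decision center:* After an erasure, declare $\hat{\mathcal H}=1$. Otherwise complete the teleportation and measure the projector $|\zeta\rangle\langle\zeta|$ on each copy. Declare $\hat{\mathcal H}=0$ exactly when at least one outcome is 1.

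Appendix D constructs the channel code and bounds the two error probabilities. ∎

**Remark 1.** Consider testing against independence, $Q=P_UP_V>0$, with the box $W_{0.99}$ and a channel as in Theorem 2. Each resource alone gives exponent zero. Together they give $I(U;V)$.

**Corollary 3 (PR boxes).** Let the DMC be partially-connected, $k(n)/\log n\to\infty$, and $W=W_p$. Then

$$
\theta^\star_{\rm box}(\epsilon)=\begin{cases}\theta_{\rm marg},&p<1,\\ \theta_{\rm cen},&p=1,\end{cases}
\qquad
\theta^\star_{\rm both}(\epsilon)=\begin{cases}\theta_{\rm marg},&p\le(2+\sqrt2)/4,\\ \theta_{\rm cen},&p>(3+\sqrt6)/6.\end{cases}
$$

*Proof:* For $p=1$, apply (4) with $\eta=1$ to membership in $\mathcal T_n$, and send the sensor's sign with the code of Appendix D. For $p\le(2+\sqrt2)/4$, the box can be implemented with entanglement [22], so it adds nothing to entanglement. The remaining cases are Theorems 1 and 2. ∎

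The same lemmas give an exponential saving in the cost of error reduction.

**Corollary 4 (Small-error communication).** Let $W$ be fully-connected and collapsing. Suppose that yes-instances of a Boolean function must be accepted with probability at least $1/2$, and no-instances with probability at most $\beta$. As $\beta\to0$:

1. With both resources, a noiseless one-way message of $O(\log\log(1/\beta))$ bits suffices for every function, whatever its input length.
2. With either resource alone, equality of $\lceil\log_2(1/\beta)\rceil$-bit strings needs a message of $\Omega(\log(1/\beta))$ bits.

*Proof:* For 1), use the above scheme with the yes-instances in place of $\mathcal T_n$. By (13) below, a constant $J$ and $m=O(\log(1/\beta))$ suffice.

For 2), let $P$ be uniform on $\{00,11\}$ and $\tilde P$ uniform on $\{0,1\}^2$. With $\ell$ bits, the acceptance probability is a sum of $2^\ell$ silent kernels, one for each message. One of them has $F(P)\ge2^{-\ell-1}$, while $F(\tilde P)\le2\beta$. Now apply (5). ∎

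Small-error lower bounds for equality with entanglement alone were already known; see [23].

## III. The Amount of Entanglement Needed

We now keep the boxes and the shared randomness free, but count the entanglement. The next theorem shows that logarithmic order is both necessary and sufficient.

**Theorem 5.** Let the DMC be partially-connected and $W$ fully-connected.

1. Suppose that the decision center's share of $\psi$ has dimension $d_n$ with $d_n^2\log(2d_n)=o(n)$. Then no exponent above $\theta_{\rm marg}$ is $\epsilon$-achievable, for any $\epsilon\in[0,1)$.
2. If $W$ is also collapsing and $\epsilon\in(0,1)$, then $\theta_{\rm cen}$ is $\epsilon$-achievable with $O(\log n)$ ebits and $O(\log n)$ channel uses.

*Proof:* Part 1 is proved in Appendix E. For Part 2, use the scheme of Theorem 2 with a constant $J$ satisfying $(1-\eta^2/64)^J\le\epsilon$. It consumes $J\log_2d=O(\log n)$ ebits. By (12), the erasure probability vanishes when $k$ is a large enough multiple of $\log n$. The rest of the analysis is unchanged. ∎

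In particular, $0.49\log_2n$ ebits give no gain, even with $o(n)$ channel uses.

## IV. Cost Constraints and Quantum Networks

The other setups of [5] allow $n$ channel uses and restrict their cost. Let $c(x)\ge0$ vanish only at $x=0$, and let $C_n\to\infty$ with $C_n/n\to0$.

**Theorem 6.** If $\sum_{i=1}^nc(X_i)\le C_n$ is imposed almost surely, then Theorems 1 and 2 hold with $C_n$ in place of $k(n)$. For partially-connected DMCs, they also hold when the constraint is imposed in expectation, either under $\mathcal H=0$ or under both hypotheses.

*Proof:* For achievability, run the previous schemes on the first $\lfloor C_n/\max_xc(x)\rfloor$ channel uses and send 0 afterwards.

Under each constraint, Markov's inequality shows that, under $\mathcal H=0$, the input has at most $\sqrt{nC_n}=o(n)$ nonzero symbols with probability tending to one. There are $e^{o(n)}$ such sequences, so Appendix C-A applies. Under the almost-sure constraint, every input differs from $0^n$ in $o(n)$ positions, so Appendix C-B applies. ∎

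The converse for entanglement does not depend on having only two terminals or a one-way classical link.

**Theorem 7.** Fix $L\ge2$. Terminal $j$ observes $U_j^n$, where the tuples $(U_1,\dots,U_L)$ are i.i.d. on finite alphabets with law $P$ or $Q>0$. The terminals share any entangled state and exchange $k(n)$ qubits in total, where $k\to\infty$ and $k/n\to0$. Messages follow a predetermined schedule with any number of rounds, and terminal $L$ decides. For every $\epsilon\in[0,1)$, the Stein exponent is

$$\min\{D(\pi\|Q):\ \pi_{U_j}=P_{U_j}\text{ for all }j\}.$$

*Proof:* For achievability, each terminal reports whether its sequence is typical, as in [2].

For the converse, replace each qubit by two classical bits using teleportation. There are then at most $4^k$ transcripts. The probability that a given transcript occurs and leads to acceptance has the form (7) below. Appendix A proves (5) for these kernels, and Appendix C-A applies with transcripts in place of channel inputs. ∎

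## V. Summary

For finite classical sources with a positive alternative, the zero-rate Stein exponent cannot be improved by entanglement or by sublinear quantum communication. Fully-connected nonlocal boxes cannot improve it either. Entanglement together with a collapsing box attains the centralized exponent over any partially-connected DMC, given slightly more than logarithmically many channel uses.

Three questions are not settled here. We do not know $\theta^\star_{\rm both}$ for $W_p$ with $(2+\sqrt2)/4<p\le(3+\sqrt6)/6$, the range left open in [12]. We do not know whether $o(\log n)$ channel uses suffice when both resources are unlimited. We have also not treated fully-connected DMCs under expected cost constraints.

## Appendix A: Proof of Lemma 1 for Entanglement

We treat $L\ge2$ terminals. After the shared randomness is absorbed into $\psi$, a silent kernel has the form

$$
\varphi=\langle\psi|A_1(u_1^n)\otimes\cdots\otimes A_L(u_L^n)|\psi\rangle,\qquad 0\le A_j\le I. \tag{7}
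$$

*Step 1: An operator inequality.* Let $A_1,\dots,A_L$ be arbitrarily dependent random operators with $0\le A_j\le I$, acting on different tensor factors. Set

$$\bar A_j=\mathbb E[A_j],\qquad M=\mathbb E[A_1\otimes\cdots\otimes A_L],\qquad f=\langle\psi|\bar A_1\otimes\cdots\otimes\bar A_L|\psi\rangle.$$

We claim that

$$
\langle\psi|M|\psi\rangle\le(L+1)^2f^{1/(L+1)}. \tag{8}
$$

Extend each operator by the identity on the other factors. Then $0\le M\le I$ and $M\le\bar A_j$ for every $j$. For $\lambda>0$, let $\Pi_j$ be the spectral projector of $\bar A_j$ on $[\lambda,\infty)$, and write

$$
\psi=\Pi_1\cdots\Pi_L\psi+\sum_{j=1}^L\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)\psi.
$$

We bound each term in the seminorm $\|\chi\|_M=\langle\chi|M|\chi\rangle^{1/2}$. The first term has seminorm at most $\sqrt{f/\lambda^L}$, because $M\le I$ and $\lambda^L\Pi_1\cdots\Pi_L\le\bar A_1\cdots\bar A_L$. The $j$-th term of the sum has norm at most one and lies in the range of $I-\Pi_j$. Since $M\le\bar A_j$, its seminorm is at most $\sqrt\lambda$. Hence

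$$\|\psi\|_M\le\sqrt{f/\lambda^L}+L\sqrt\lambda .$$

Choosing $\lambda=f^{1/(L+1)}$, or letting $\lambda\to0$ if $f=0$, gives (8).

*Step 2: One change of the source law.* Let $P^\times$ be the product of the marginals of $P$. Let $S$ be a pmf with these marginals, $R$ any pmf, and $\gamma\in(0,1]$. Consider

$$\pi=\gamma P^\times+(1-\gamma)R,\qquad \pi'=\gamma S+(1-\gamma)R.$$

Generate $n$ samples from either mixture. Condition on the positions at which $R$ was selected and on the samples at those positions. This conditioning variable has the same law in both cases.

Under $\pi$, the $L$ sequences are conditionally independent. Under $\pi'$, each of them has the same conditional law as under $\pi$. Applying (8) conditionally, and then Jensen's inequality, gives

$$
F(\pi')\le(L+1)^2F(\pi)^{1/(L+1)}. \tag{9}
$$

*Step 3: From $\tilde P$ to $P$.* The pmfs $\tilde P$ and $P^\times$ have the same support. We can therefore choose $\gamma\in(0,1)$ with $\tilde P\ge\gamma P^\times$, and an integer $r$ with

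$$S\triangleq P^\times+\frac{P^\times-\tilde P}{\gamma r}\ge0.$$

This $S$ is a pmf with the marginals of $P$. For $0\le i\le r$, put $\pi_i=\tilde P+\frac ir(P^\times-\tilde P)$. Since $\pi_i\ge\gamma P^\times$, we can write $\pi_i=\gamma P^\times+(1-\gamma)R_i$ for a pmf $R_i$. Then $\pi_{i+1}=\gamma S+(1-\gamma)R_i$ for $i<r$.

Thus (9) applies to each step from $\pi_0=\tilde P$ to $\pi_r=P^\times$. It applies once more from $P^\times$ to $P$, with $\gamma=1$ and $S=P$. The number of steps depends neither on $n$ nor on the dimension, so (5) follows. ∎

## Appendix B: Proof of Lemma 1 for Boxes

Fix all shared and local randomness, so that both trees are deterministic. Regard the $n$ source pairs as additional boxes without inputs, which both terminals query first. They have law $\tilde P$, and we restrict their alphabets to the supports of $P_U$ and $P_V$. All entries of all boxes are then at least some $\delta>0$ that depends only on $\tilde P$ and $W$.

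The vector $\mathbf a$ of the sensor's box outputs determines a path in its tree. Let $h_i=h_i(\mathbf a)$ be the node of this path at which box $i$ is queried. Define $g_i=g_i(\mathbf b)$ in the same way for the decision center. A node determines the box input, so

$$
\mathbb P(\mathbf a,\mathbf b)=\prod_iW_i(a_i,b_i|h_i,g_i), \tag{10}
$$

where $W_i(\cdot,\cdot|h,g)$ has marginals $\mu_i(\cdot|h)$ and $\nu_i(\cdot|g)$.

*Step 1: Two properties of (10).* Any product of this form, with positive entries or not, satisfies:

(i) Its marginals are $\prod_i\mu_i(a_i|h_i)$ and $\prod_i\nu_i(b_i|g_i)$.

(ii) Given $(h_i,g_i)=(h,g)$, the pair $(a_i,b_i)$ has law $W_i(\cdot,\cdot|h,g)$.

Both rest on one observation, proved by induction from the leaves. Suppose that, in some subtree, the factor for box $j$ sums over that box's output to a number $w_j$ that does not depend on the node. Then the product of the factors, summed over the leaves, equals $\prod_jw_j$.

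For (i), fix $\mathbf a$ and apply this to the decision center's tree with $w_j=\mu_j(a_j|h_j)$. The other marginal is symmetric.

For (ii), let $\mathcal I$ and $\mathcal J$ be the sets of boxes queried before $h$ and before $g$. Neither contains $i$. First fix $\mathbf a$ and sum over the decision center's outputs after box $i$. This replaces $W_j$ by $\mu_j$ for every $j\notin\mathcal J\cup\{i\}$. Then sum over the sensor's outputs after box $i$, with $w_j=\nu_j(b_j|g_j)$ for $j\in\mathcal J\setminus\mathcal I$ and $w_j=1$ for the other remaining boxes. The probability of $(h,g,a_i,b_i)$ is therefore

$$
W_i(a_i,b_i|h,g)\prod_{j\in\mathcal I\cap\mathcal J}W_j\prod_{j\in\mathcal I\setminus\mathcal J}\mu_j\prod_{j\in\mathcal J\setminus\mathcal I}\nu_j .
$$

All arguments of the three products are determined by $(h,g)$. This proves (ii).

*Step 2: A coupling for one box.* Let $\omega\ge\delta$ be a pmf with marginals $\mu,\nu$, and let $\mu^*,\nu^*$ be any pmfs on the same alphabets. We claim that they have a coupling $\omega^*$ with

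$$
D(\omega^*\|\omega)\le4\delta^{-3}\big[D(\mu^*\|\mu)+D(\nu^*\|\nu)\big]. \tag{11}
$$

Let $\ell=\|\mu^*-\mu\|_1+\|\nu^*-\nu\|_1$. By Pinsker's inequality, $\ell^2$ is at most four times the bracket in (11). If $\ell\le\delta$, take

$$\omega^*=\omega+(\mu^*-\mu)\otimes\nu+\mu\otimes(\nu^*-\nu).$$

This is nonnegative, has the required marginals, and satisfies $D(\omega^*\|\omega)\le\chi^2(\omega^*\|\omega)\le\ell^2/\delta$. If $\ell>\delta$, take $\omega^*=\mu^*\otimes\nu^*$, whose divergence is at most $\log(1/\delta)\le\ell^2/\delta^3$. Both cases give (11).

*Step 3: Change of measure.* Let $\mathcal A$ and $\mathcal B$ be the sets of vectors $\mathbf a$ and $\mathbf b$ on which the terminals say "yes". By (i), their probabilities do not change when the source law $\tilde P$ is replaced by $P$. Hence

$$F(P)\le\min\{\mathbb P(\mathcal A),\mathbb P(\mathcal B)\},$$

and we may assume that both probabilities are positive.

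Factor the law of $\mathbf a$ given $\mathcal A$ along the sensor's tree as $\prod_i\mu_i^*(a_i|h_i)$. Factor the law of $\mathbf b$ given $\mathcal B$ as $\prod_i\nu_i^*(b_i|g_i)$. At nodes of probability zero, choose the factors arbitrarily.

For each $(i,h,g)$, let $W_i^*(\cdot,\cdot|h,g)$ be the coupling of $\mu_i^*(\cdot|h)$ and $\nu_i^*(\cdot|g)$ from Step 2. Define $\mathbb P^*$ by (10) with $W_i^*$ in place of $W_i$. By (i), $\mathbb P^*$ is a pmf supported on $\mathcal A\times\mathcal B$. Therefore

$$
\begin{aligned}
-\log\mathbb P(\mathcal A\times\mathcal B)&\le D(\mathbb P^*\|\mathbb P)\\
&\overset{(a)}=\sum_i\mathbb E^*\big[D\big(W_i^*(\cdot|h_i,g_i)\,\|\,W_i(\cdot|h_i,g_i)\big)\big]\\
&\overset{(b)}\le4\delta^{-3}\big[-\log\mathbb P(\mathcal A)-\log\mathbb P(\mathcal B)\big].
\end{aligned}
$$

Here $(a)$ uses (ii) for $\mathbb P^*$, and $(b)$ uses (11), (i), and the chain rule along each tree.

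It follows that $F(\tilde P)\ge F(P)^{8/\delta^3}$. By Jensen's inequality, this survives averaging over the randomness fixed at the start. ∎

## Appendix C: Converse Proof of Theorem 1

We use a standard change of measure. Let $R$ and $R'>0$ be pmfs on a finite set, and let $0\le\varphi_n\le1$. For every $\kappa>0$, Hoeffding's inequality gives $\kappa'>0$ such that

$$
\mathbb E_{R^{\otimes n}}[\varphi_n]\le e^{n(D(R\|R')+\kappa)}\,\mathbb E_{R'^{\otimes n}}[\varphi_n]+e^{-\kappa'n}.
$$

Consequently, $\mathbb E_{R^{\otimes n}}[\varphi_n]\ge e^{-o(n)}$ implies $\mathbb E_{R'^{\otimes n}}[\varphi_n]\ge e^{-nD(R\|R')-o(n)}$.

### A. Upper Bound $\theta_{\rm marg}$

This argument works for any channel. It only needs a set of $e^{o(n)}$ input sequences that contains the channel input with probability tending to one under $\mathcal H=0$.

By (3), $\phi=\sum_{\mathbf x}\varphi_{\mathbf x}$, where $\varphi_{\mathbf x}$ collects the terms with channel input $\mathbf x$. Each $\varphi_{\mathbf x}$ is a silent kernel. The sensor says "yes" if it would have sent $\mathbf x$. The decision center simulates the channel on $\mathbf x$ and says "yes" if it would have accepted.

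Since $\limsup\alpha_n<1$, some $\mathbf x$ in the given set has $F(P)\ge e^{-o(n)}$. For any $\tilde P$ as in Lemma 1, (5) gives $F(\tilde P)\ge e^{-o(n)}$. Hence

$$\beta_n\ge F(Q)\ge e^{-nD(\tilde P\|Q)-o(n)}.$$

Take $\tilde P=(1-t)\pi^*+tP_UP_V$, where $\pi^*$ attains $\theta_{\rm marg}$, and let $t\downarrow0$ after $n\to\infty$. ∎

### B. Upper Bound $\theta_{\rm loc}$

Suppose that the DMC is fully-connected and that every channel input differs from a fixed sequence $\mathbf x^\circ$ in $o(n)$ positions. Then the block transition probabilities satisfy $\Gamma(\mathbf y|\mathbf x)=e^{\pm o(n)}\Gamma(\mathbf y|\mathbf x^\circ)$, uniformly in $\mathbf x$ and $\mathbf y$.

The marginal $\sum_{\mathbf x}\mathsf p(\mathbf x,0|u^n,v^n,\mathbf y)$ does not depend on $u^n$. Let $\phi^\circ(v^n)\in[0,1]$ be its average over $\mathbf y\sim\Gamma(\cdot|\mathbf x^\circ)$. By (3),

$$e^{-o(n)}\phi^\circ(v^n)\le\phi(u^n,v^n)\le e^{o(n)}\phi^\circ(v^n).$$

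The right inequality gives $\mathbb E_{P_V^{\otimes n}}[\phi^\circ]\ge e^{-o(n)}$. The left inequality and the change of measure then give $\beta_n\ge e^{-nD(P_V\|Q_V)-o(n)}$. ∎

## Appendix D: Achievability Proof of Theorem 2

### A. Proof of Lemma 2

The terminals run $m$ stages of $m$ steps each. Step $i$ of stage $j$ gives the sensor a sign $a_{ji}$ and the decision center a sign $b_{ji}$. At any moment, define the *residual*

$$r=z(u,v)-\sum_{\text{completed steps }(j,i)}\frac{2^{-j}}m\,a_{ji}b_{ji}.$$

Neither terminal knows $r$. However, its sign is a Boolean function of their inputs and their earlier outputs, where we set $\operatorname{sgn}0=1$. In each step, the terminals apply (4) to this function, using fresh boxes and fresh randomness. Given the past, the new product $a_{ji}b_{ji}$ thus equals $\operatorname{sgn}r$ with probability at least $(1+\eta)/2$.

At the end, they output the unit vectors

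$$
\xi=\Big(\big(a_{ji}\sqrt{2^{-j}/m}\big)_{j,i},\ 2^{-m/2},\ 0\Big),\qquad
\zeta=\Big(\big(b_{ji}\sqrt{2^{-j}/m}\big)_{j,i},\ 0,\ 2^{-m/2}\Big).
$$

The final residual is $z(u,v)-\langle\xi,\zeta\rangle$.

Condition on a history in which stage $j$ starts with $|r|\le\eta2^{-j-1}$. For $j=1$ this holds by assumption. Let $Z_i$ be $m2^j$ times the residual after $i$ steps of this stage, so that $|Z_0|\le\eta m/2$.

If $|Z_i|\ge1$, then $|Z_{i+1}|-|Z_i|$ takes values in $\{\pm1\}$ and has conditional mean at most $-\eta$. If $|Z_i|<1$, then $|Z_{i+1}|\le2$. Hoeffding's lemma therefore gives

$$\mathbb E\,e^{\eta|Z_{i+1}|}\le e^{-\eta^2/2}\,\mathbb E\,e^{\eta|Z_i|}+e^2 .$$

Iterating, and using $1-e^{-\eta^2/2}\ge3\eta^2/8$, we obtain

$$\mathbb E\,e^{\eta|Z_m|}\le1+\frac{e^2}{1-e^{-\eta^2/2}}\le\frac{21}{\eta^2}.$$

By Markov's inequality, $|Z_m|\le\eta m/4$ except with probability at most $21\eta^{-2}e^{-\eta^2m/4}$. On this event the stage ends with $|r|\le\eta2^{-j-2}$, which is the starting condition for stage $j+1$. A union bound over the first stage that fails proves (6). ∎

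### B. Analysis of the Scheme

*Channel code:* We use the usual random code with erasure-only decoding [24]. Draw $d^{2J}$ codewords independently and uniformly from $\{x_0,x_1\}^k$, with $x_0,x_1,y^*$ as in (1). The decoder discards every codeword that has $x_1$ in a position where $y^*$ was received. It declares an erasure unless exactly one codeword remains.

By (1), the transmitted codeword is never discarded, so the decoder never outputs a wrong message. Each position independently discards a given other codeword with probability $\Gamma(y^*|x_0)/4$. Hence some codebook has average erasure probability

$$
p_{\rm er}\le d^{2J}\big(1-\Gamma(y^*|x_0)/4\big)^k. \tag{12}
$$

This tends to zero because $J\log d=O(\sqrt{k\log n})=o(k)$.

*Acceptance probability:* Without an erasure, the decision center holds $J$ exact copies of $|\xi\rangle$. Each measurement independently gives outcome 1 with probability $\langle\xi,\zeta\rangle^2$. Outside the event in (6), this probability is at least $\eta^2/64$ on $\mathcal T_n$ and at most $4^{-m}$ off $\mathcal T_n$. Therefore

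$$
\begin{aligned}
1-\phi&\le p_{\rm er}+\delta_m+(1-\eta^2/64)^J&&\text{on }\mathcal T_n,\\
\phi&\le\delta_m+J4^{-m}&&\text{off }\mathcal T_n.
\end{aligned}\tag{13}
$$

*Analysis of $\alpha_n$:* Chebyshev's inequality gives $P^{\otimes n}(\mathcal T_n)\to1$. Since $J\to\infty$, the first line of (13) gives $\alpha_n\to0$.

*Analysis of $\beta_n$:* By the second line of (13), the method of types, and $m=n^2$,

$$\beta_n\le Q^{\otimes n}(\mathcal T_n)+\delta_m+J4^{-m}\le e^{-nD(P\|Q)+o(n)}+e^{-\Omega(n^2)}.$$

Thus $\theta_{\rm cen}$ is achievable. ∎

## Appendix E: Converse Proof of Theorem 5

We replace the entanglement by $o(n)$ additional noiseless bits. Write $d=d_n$ and fix $0<\kappa<(1-\epsilon)/3$. In (2), write

$$\langle\psi|A_\sigma\otimes B_\tau|\psi\rangle=q_\sigma\operatorname{Tr}[\rho_\sigma B_\tau],$$

where $q_\sigma=\langle\psi|A_\sigma\otimes I|\psi\rangle$ and $\rho_\sigma$ is a density matrix on $\mathbb C^d$.

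Partition the density matrices by rounding the real and imaginary parts of their entries to a grid of mesh $\kappa/(2d^2)$. Choose one density matrix in each nonempty cell as its representative. There are $e^{O(d^2\log(2d))}=e^{o(n)}$ cells. The representative $\hat\rho$ of $\rho_\sigma$ is within $\kappa/d$ of it in operator norm.

The new scheme uses the boxes and the DMC as before.

*Sensor:* Simulate the measurements with local coins, starting from the sensor's reduced state. This gives path $\sigma$ the factor $q_\sigma$. Also send $\hat\rho$ noiselessly.

*Decision center:* Simulate the measurements with local coins, starting from $\hat\rho$. This gives path $\tau$ the factor $\operatorname{Tr}[\hat\rho B_\tau]$. Accept if the original rule accepts and $\operatorname{Tr}[\hat\rho B_\tau]\ge2\kappa t_\tau$, where $t_\tau=\operatorname{Tr}[B_\tau]/d$.

Since $|\operatorname{Tr}[(\hat\rho-\rho_\sigma)B_\tau]|\le\kappa t_\tau$, we have

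$$
\operatorname{Tr}[\rho_\sigma B_\tau]-3\kappa t_\tau\ \le\ \operatorname{Tr}[\hat\rho B_\tau]\,\mathbf 1\{\operatorname{Tr}[\hat\rho B_\tau]\ge2\kappa t_\tau\}\ \le\ 2\operatorname{Tr}[\rho_\sigma B_\tau].
$$

Multiply by $q_\sigma$ and by the box and channel probabilities, and sum over the outcomes accepted by the original scheme. The terms containing $t_\tau$ have total weight at most one. Indeed, they describe the original scheme run on the product of the sensor's reduced state and $I/d$. The new acceptance probability $\phi'$ thus satisfies

$$\phi-3\kappa\le\phi'\le2\phi.$$

The new scheme has limiting type-I error at most $\epsilon+3\kappa<1$ and type-II error at most $2\beta_n$. It uses no entanglement, and the sensor has $e^{o(n)}$ possible transmissions. Appendix C-A bounds its exponent by $\theta_{\rm marg}$. ∎
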